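# Two-Phase Minimax Rates for the First Pass over Large Finite Sums on Hyperbolic and Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averages of $n$ smooth, possibly non-convex functions on a geodesic ball of radius $2r\ge2$. The average is geodesically $\mu$-strongly convex, and its minimizer lies within distance $r$ of the center. Guarantees for MASAGA and related methods begin after a full pass over the data. We ask what a randomized method can achieve with $T$ oracle calls before that. On hyperbolic space ($q=1$) and on $m\times m$ positive-definite matrices of unit determinant ($q=\lfloor m/2\rfloor$), the minimax squared distance to the minimizer is, up to universal constants,
$$\min\Big\{r^2,\ q\Big(\frac{\bar\kappa^2}{T}+\frac{\bar\kappa^4}{T^2}\Big)\Big\}.$$
Here $\bar\kappa=\bar L/\mu$, where $\bar L$ is the mean of the smoothness constants $L_i$. The result holds when $\bar\kappa\gtrsim\sqrt q\,r$ and $n\bar L/\max_iL_i\gtrsim T+(r+\log q)\bar\kappa^2$. The rate is attained by stochastic gradient descent with non-uniform sampling, without any variance assumption. For a general Hadamard manifold with curvature bounded below, we identify the geometric constant that replaces $q$ in the $1/T$ phase.

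**Keywords:** Oracle Lower Bounds · Finite Sums · Riemannian Manifold.

## 1 Introduction

Fitting a covariance matrix or computing a centroid of curved data leads to a problem of the form
$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $\mathcal M$ is a Riemannian manifold. We take each $f_i$ to be $L_i$-smooth and $f$ to be geodesically $\mu$-strongly convex on $\mathcal X$. We write $L=\max_iL_i$, $\bar L=\frac1n\sum_iL_i$ and $\bar\kappa=\bar L/\mu$.

Babanezhad *et al.* [3] propose MASAGA for this problem. They report a complexity of $\mathcal O((n+\zeta L^2/\mu^2)\log(1/\epsilon))$, the same as for RSVRG [17], where $\zeta$ grows with the curvature and the diameter of $\mathcal X$. They point to the squared condition number as a weakness, and address it by sampling $f_i$ in proportion to $L_i$. Recursive gradient estimators later gave $\mathcal O((n+\sqrt nL/\mu)\log(1/\epsilon))$ [19,9]. All of these bounds contain the term $n$, which cannot be removed in Euclidean space [2,14]. The bounds for Riemannian stochastic gradient descent (RSGD) [4,18] avoid it by assuming a bound on the stochastic gradients.

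Lower bounds that exploit curvature have concentrated on a single function. Hamilton and Moitra [11] prove that $\tilde\Omega(\zeta)$ noisy queries are needed in the hyperbolic plane. Criscitiello and Boumal [7,8] obtain $\tilde\Omega(\zeta+\sqrt{L/\mu})$ for deterministic methods with exact oracles. Tight deterministic bounds are now known for Lipschitz convex functions on hyperbolic space [6,16]. For Euclidean finite sums, Peng *et al.* [14] prove randomized lower bounds by spreading a weak signal over all components. None of these results determines how much of a finite sum must be read on a curved space.

In this work we answer that question for large sums, under the restrictions given in the abstract. On hyperbolic space and on unit-determinant positive-definite matrices, reaching squared distance $\epsilon$ takes
$$\Theta\Big(\bar\kappa^2\Big(\frac q\epsilon+\sqrt{\frac q\epsilon}\Big)\Big)$$
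oracle calls, for $qL\bar L/(n\mu^2)\le\epsilon\le cr^2$. The number $q$ is the rank of the manifold up to a factor of two. In this range the term $n$, the factor $\zeta$ and the logarithm can all be removed. The squared condition number cannot be removed, and no sampling scheme improves on $\bar L$.

The main difficulty is the lower bound for the second term. In the hyperbolic plane it says that coming within distance $R\ge1$ costs order $\bar\kappa^2/R$ calls, whereas gradient noise of the same size in a flat space would cost $\bar\kappa^2/R^2$. The bound holds for randomized methods, even if the oracle returns all derivatives of a component. The construction builds on the use of diverging geodesics in [11], of bump functions in [7], and of weakly informative components as in [1,14].

Section 2 collects the geometry that we need. Section 3 proves the upper bounds and treats general Hadamard manifolds. Section 4 proves the two-phase lower bound.

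## 2 Preliminaries

The geometric facts in this section are standard [5,15]. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Riemannian Manifolds

Throughout, $\mathcal M$ is complete and simply connected, with sectional curvature in $[-1,0]$. We write $\mathrm d$ for the distance, $B(x,s)$ for a closed ball, $\mathrm{Exp}$ and $\mathrm{Log}$ for the exponential map and its inverse, and $\Gamma_x^y$ for parallel transport.

The maps $\mathrm{Log}_x$ and the projections onto closed convex sets are 1-Lipschitz. At a point $x$, the function $\frac12\mathrm d^2(\cdot,y)$ has gradient $-\mathrm{Log}_x y$ and Hessian eigenvalues in $[1,1+\mathrm d(x,y)]$.

**Lemma 1.** *(Lemma 5 in [18], with $s\coth s\le1+s$.) For $x,y\in\mathcal M$ and a tangent vector $v$ at $x$,*
$$\mathrm d^2(\mathrm{Exp}_xv,y)\le \mathrm d^2(x,y)-2\langle v,\mathrm{Log}_xy\rangle+(1+\mathrm d(x,y))\|v\|^2 .$$

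**Hyperbolic space.** The space $\mathbb H^m$, $m\ge2$, has curvature $-1$. We identify $\mathbb H^2$ with the complex upper half-plane, with imaginary unit $\mathbf i$. For $\theta\in\mathbb R$, the Busemann function
$$b_\theta(z)=2\log|z-\theta|-\log\operatorname{Im}z$$
has a unit gradient pointing away from $\theta$, and Hessian eigenvalues $0$ and $1$. The same holds for Busemann functions on $\mathbb H^m$.

Let $\gamma_\theta$ be the unit-speed ray from $\mathbf i$ to $\theta$. The angle $\varphi$ between two such rays satisfies $\sin(\varphi/2)=|\theta-\theta'|/\sqrt{(1+\theta^2)(1+\theta'^2)}$. Hence, for $\theta,\theta'\in[0,1]$,
$$\sinh\big(\tfrac12\mathrm d(\gamma_\theta(R),\gamma_{\theta'}(R))\big)=\sin(\varphi/2)\sinh R\ge\tfrac12|\theta-\theta'|\sinh R. \tag{1}$$

**Positive-definite matrices.** Let $\mathcal P_m$, $m\ge2$, be the real positive-definite $m\times m$ matrices of determinant one, with the metric $\frac12\operatorname{tr}(X^{-1}UX^{-1}V)$. Its curvature lies in $[-1,0]$. The space $\mathcal P_2$ is isometric to $\mathbb H^2$, and we identify them so that $I$ corresponds to $\mathbf i$. Congruences $X\mapsto AXA^\top$ with $\det A=\pm1$ are isometries, and $\mathrm{Exp}_IV=e^V$.

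The norm $|V|_{\rm op}=\|X^{-1/2}VX^{-1/2}\|_{\rm op}$ of a tangent vector at $X$ is invariant under congruences. It is constant for the velocity of a geodesic, and $\|V\|\le\sqrt m\,|V|_{\rm op}$.

Let $\phi=\frac12\mathrm d^2(\cdot,Y)$, and let $e^{\lambda_a}$ be the eigenvalues of $X^{-1}Y$. After a congruence, $X=I$ and $Y$ is diagonal. The Jacobi equation then gives
$$\nabla^2\phi(V,V)=\frac12\sum_{a,b}V_{ab}^2\,\frac{\lambda_a-\lambda_b}2\coth\frac{\lambda_a-\lambda_b}2\le\frac12\sum_a(1+|\lambda_a|)(V^2)_{aa}.$$
Since $\sum_a\lambda_a^2=2\mathrm d^2(X,Y)$, we have at every $X$
$$\nabla^2\phi(V,V)\le(1+\max_a|\lambda_a|)\|V\|^2,\qquad \nabla^2\phi(V,V)\le\big(m+\sqrt m\,\mathrm d(X,Y)\big)|V|_{\rm op}^2. \tag{2}$$

### 2.2 Smoothness and Convexity

A differentiable $h$ on a convex set is $L$-smooth if $\|\nabla h(y)-\Gamma_x^y\nabla h(x)\|\le L\,\mathrm d(x,y)$. This holds if $\|\nabla^2h\|\le L$, and it implies
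$$|h(y)-h(x)-\langle\nabla h(x),\mathrm{Log}_xy\rangle|\le\tfrac L2\mathrm d^2(x,y). \tag{3}$$
We call a $0$-smooth function *affine*.

A function $f$ is $\mu$-strongly convex if it is so along every unit-speed geodesic. Its minimizer $x^*$ then satisfies
$$\langle\nabla f(x),\mathrm{Log}_xx^*\rangle\le-\mu\,\mathrm d^2(x,x^*),\qquad\text{so}\qquad \mathrm d(x,x^*)\le\|\nabla f(x)\|/\mu. \tag{4}$$

### 2.3 RSGD with Non-uniform Sampling

Our upper bounds use RSGD [4] with the sampling rule of [13,3]. Let $o\in\mathcal M$ be the starting point and $p_i=L_i/(n\bar L)$. The direction $\nu_t$ below is an unbiased estimate of $\nabla f(x_t)$.

**Algorithm 1.** Set $x_0=o$. For $t=0,\dots,T-1$:

1. Draw $i$ with probability $p_i$, and set $\nu_t=(\bar L/L_i)\nabla f_i(x_t)$.
2. Set $\eta_t=2/(\mu(t+3))$.
3. Let $x_{t+1}$ be the projection of $\mathrm{Exp}_{x_t}(-\eta_t\nu_t)$ onto $B(o,r)$.

## 3 Optimization on Manifolds within One Pass

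Fix $r\ge1$ and positive numbers $\mu,L_1,\dots,L_n$ with $\bar L\ge\mu$. An instance is *admissible* if it meets these assumptions:

1. Each $f_i$ is $L_i$-smooth on $\mathcal X=B(o,2r)$.
2. The average $f$ is $\mu$-strongly convex on $\mathcal X$.
3. The minimizer $x^*$ lies in $B(o,r)$.

As in the theorems of [3], the components need not be convex, and no variance bound is assumed. The curvature constant of [3] is $\zeta=4r\coth 4r\asymp r$.

An oracle call takes $i$ and $x\in\mathcal X$ and returns $(f_i(x),\nabla f_i(x))$. We define
$$\mathcal E_T=\inf\ \sup\ \mathbb E\big[\mathrm d^2(\hat x,x^*)\big].$$
The infimum is over randomized algorithms that make at most $T$ calls and output $\hat x$. The supremum is over admissible instances. Returning $o$ shows that $\mathcal E_T\le r^2$.

Two quantities govern the analysis:
$$n_*=\frac{n\bar L}{L},\qquad \rho=\sup\{\|\nabla h(x)\|:\ x\in B(o,r),\ h\text{ is 1-smooth on }\mathcal X\}.$$
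The first is an effective number of components. It equals $n$ when the $L_i$ are equal, and $\sum_ip_i^2\le1/n_*$. The second depends only on the geometry. We have $\rho\ge1$, because the distance to a point at distance $s$ from $\mathcal X$ is $(\coth s)$-smooth on $\mathcal X$.

### 3.1 Convergence Analysis

Negative curvature is known to limit the steepness of smooth convex functions [11], [8, Proposition 13]. We need a pointwise version without convexity.

**Lemma 2.** *Let $h$ be 1-smooth on $B(x,1)$.*

*(a) If $\dim\mathcal M\ge2$ and the curvature is at most $-k^2$, where $0<k\le1$, then $\|\nabla h(x)\|\le40/k^2$.*

*(b) If $\mathcal M=\mathcal P_m$, then $|\nabla h(x)|_{\rm op}\le80$.*

*Proof.* (a) Let $g=\|\nabla h(x)\|>0$. Let $\gamma$ be the unit-speed geodesic leaving $x$ along the gradient, and put $y=\gamma(1)$. Let $z$ lie at distance one from $x$ in an orthogonal direction. Put $\phi(t)=\frac12\mathrm d^2(\gamma(t),z)$ and $u(t)=\phi'(t)-t$. Then $u(0)=0$, $u$ is nondecreasing, and $2\phi(t)\ge1+t^2$.

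Hessian comparison and the inequality $s\coth s\ge1+s^2/4$ on $[0,2]$ give
$$u'\ge\tfrac{k^2}4\big(2\phi-\phi'^2\big)\quad\text{on }[0,1].$$
If $u(1)\le1/5$, then $\phi'(t)^2\le t^2+1/2$, so $u'\ge k^2/8$. Thus $u(1)\ge k^2/8$ in every case.

By (3), $\mathrm d(y,z)\le2$ and $\|\nabla h(y)-g\dot\gamma(1)\|\le1$, we have
$$|h(y)-h(x)-g|\le\tfrac12,\qquad |h(z)-h(x)|\le\tfrac12,\qquad |h(z)-h(y)+g\phi'(1)|\le4.$$
Together these give $g\,u(1)\le5$.

(b) After a congruence, $x=I$ and $\nabla h(x)=\operatorname{diag}(g_1,\dots,g_m)$ with $\sum_ag_a=0$. Restrict $h$ to the totally geodesic copy of $\mathcal P_2$ in coordinates $a,b$. The restriction is 1-smooth, and its gradient at $I$ has norm $|g_a-g_b|/2$. Part (a) gives $|g_a-g_b|\le80$, and the zero trace gives $|g_a|\le80$. ∎

**Theorem 1.** *For every admissible instance and every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E\big[\mathrm d^2(x_T,x^*)\big]\le\frac{2(\rho\bar\kappa)^2}T+\frac{12(\rho\bar\kappa)^4}{T^2}.$$
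*On $\mathbb H^m$ we have $\rho\le40$. On $\mathcal P_m$ we also have*
$$\mathbb E\big[\mathrm d^2(x_T,x^*)\big]\le m\Big(\frac{2(80\bar\kappa)^2}T+\frac{12(80\bar\kappa)^4}{T^2}\Big).$$

*Proof.* The bound on $\rho$ is Lemma 2(a). Both rates follow from the recursion
$$a_{t+1}\le(1-2\mu\eta_t)a_t+\eta_t^2G^2\big(1+\sqrt{a_t}+\eta_tG\big). \tag{5}$$

For the first rate, we may assume $\rho<\infty$. Take $a_t=\mathbb E[\mathrm d^2(x_t,x^*)]$ and $G=\rho\bar L\ge\|\nu_t\|$. Then (5) follows from Lemma 1, inequality (4), Jensen's inequality, and the fact that projecting does not increase the distance to $x^*$.

For the second rate, take $a_t=\mathbb E[\mathrm d^2(x_t,x^*)]/m$ and $G=80\bar L\ge|\nu_t|_{\rm op}$. Along the step, the distance to $x^*$ is at most $\mathrm d(x_t,x^*)+\sqrt m\,\eta_tG$. Taylor's theorem with the second bound in (2) replaces Lemma 1 and again gives (5).

Put $K=G/\mu\ge1$. We use $\eta_t^2G^2\sqrt{a_t}\le\frac12\mu\eta_ta_t+\frac1{2\mu}\eta_t^3G^4$ and $G^3\le G^4/\mu$ to obtain
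$$a_{t+1}\le\frac t{t+3}a_t+\frac{4K^2}{(t+3)^2}+\frac{12K^4}{(t+3)^3}.$$
Multiplying by $(t+1)(t+2)(t+3)$ and summing gives
$$T(T+1)(T+2)\,a_T\le2K^2T(T+1)+12K^4T. \qquad∎$$

### 3.2 A Lower Bound on General Manifolds

The next theorem shows that $\rho$ is the right constant, and identifies when the Euclidean obstruction persists.

**Theorem 2.** *Suppose $\bar\kappa\ge16r$ and $1\le T\le n_*/640$.*

*(a) If $\mathcal X$ carries a non-constant affine function, then $\mathcal E_T\asymp r^2$.*

*(b) Otherwise $\rho<\infty$, and $\mathcal E_T\asymp\rho^2\bar\kappa^2/T$ whenever $T\ge\rho^2\bar\kappa^2$.*

The proof adapts the biased-coin argument of stochastic optimization [1].

**Lemma 3.** *Under the conditions of Theorem 2, let $h$ be 1-smooth on $\mathcal X$, let $B(\bar x,s)\subseteq B(o,r)$ with $s>0$, and let $g=\|\nabla h(\bar x)\|>0$. Then $\mathcal E_T\ge c\min\{s^2,\ g^2,\ g^2\bar\kappa^2/T\}$.*

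*Proof.* Put $\beta=1/(4\sqrt T)$ and $\delta_0=\frac12\min\{s/g,1,\bar\kappa\beta\}$. Draw a uniform sign $\sigma$. Given $\sigma$, draw independent signs $\sigma_i$ with mean $\sigma\beta$. Define
$$f_i=\frac{\mu L_i}{\bar L}\Big(\mathrm d^2(\cdot,\bar x)+\frac{\delta_0}\beta\sigma_ih\Big).$$
The bracket is $(8r+\bar\kappa/2)$-smooth, so $f_i$ is $L_i$-smooth. The average is $f=\mu(\mathrm d^2(\cdot,\bar x)+\delta h)$ with $\delta=\frac{\delta_0}\beta\sum_ip_i\sigma_i$.

By Chebyshev's inequality, $\sigma\delta\in[\delta_0/2,3\delta_0/2]$ except with probability $64T/n_*\le1/10$. On this event $|\delta|\le3/4$, so $f$ is $\mu$-strongly convex. By (4), $\mathrm d(\bar x,x^*)\le|\delta|g<s$, so the instance is admissible.

Let $v=\mathrm{Log}_{\bar x}x^*$. Transporting the equation $\nabla f(x^*)=0$ to $\bar x$ gives $-2v=\delta(\nabla h(\bar x)+w)$ for some $w$ with $\|w\|\le\|v\|$. Hence $\|v\|\le3g/5$, and
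$$-\sigma\big\langle v,\nabla h(\bar x)/g\big\rangle\ge\frac{|\delta|}2\cdot\frac{2g}5\ge\frac{\delta_0g}{10}.$$
Since $\mathrm{Log}_{\bar x}$ is 1-Lipschitz, any output closer than $\delta_0g/10$ to $x^*$ determines $\sigma$.

The algorithm sees at most $T$ of the signs. The relative entropy between its transcripts under $\sigma=1$ and $\sigma=-1$ is therefore at most $T\beta\log\frac{1+\beta}{1-\beta}\le3/16$. By Pinsker's inequality, every test for $\sigma$ errs with probability at least $1/3$. So with probability at least $1/5$, the instance is admissible and the error is at least $\delta_0g/10$. ∎

*Proof of Theorem 2.* For (a), apply Lemma 3 to a large multiple of the affine function, with $\bar x=o$ and $s=r$.

For (b), suppose that $\rho=\infty$. The gradient norm of a 1-smooth function is 1-Lipschitz, so there are 1-smooth $h_k$ with $g_k=\|\nabla h_k(o)\|\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $(h_k-h_k(o))/g_k$ converges in $C^1$. The limit is affine and has a unit gradient at $o$, a contradiction.

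Now choose a 1-smooth $h$ and $x\in B(o,r)$ with $\|\nabla h(x)\|\ge3\rho/4$. Choose $\bar x\in B(o,r-1/4)$ within distance $1/4$ of $x$. Since $\rho\ge1$, we have $\|\nabla h(\bar x)\|\ge\rho/2$. Lemma 3 with $s=1/4$ gives the lower bound, and Theorem 1 gives the upper bound. ∎

Case (a) includes the cone of all positive-definite matrices, on which $\log\det$ is affine. Fixing the determinant moves the problem into case (b).

## 4 The Two-Phase Rate on Hyperbolic Space and Positive-Definite Matrices

We now show that the $1/T^2$ term of Theorem 1 is also necessary. Let $q=1$ for $\mathbb H^m$ and $q=\lfloor m/2\rfloor$ for $\mathcal P_m$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal M$ be $\mathbb H^m$ or $\mathcal P_m$, with $m\ge2$. If*
$$\bar\kappa\ge C\sqrt q\,r,\qquad n_*\ge C(r+\log q)\bar\kappa^2,\qquad 1\le T\le n_*/640,$$
*then*
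$$\mathcal E_T\asymp\min\Big\{r^2,\ q\Big(\frac{\bar\kappa^2}T+\frac{\bar\kappa^4}{T^2}\Big)\Big\}.$$
*The lower bound also holds for an oracle that returns all derivatives of $f_i$ at $x$.*

For $q=1$, the second condition reads $n\gtrsim\zeta L\bar L/\mu^2$. With equal $L_i$, this is the regime in which $n$ dominates the complexity bound of [3].

The hard instance hides $q$ points on the boundary of the hyperbolic plane. To get within distance of order $\sqrt qR$, an algorithm must learn order $R$ digits of many of them. Each component carries a signal of relative strength $\varepsilon\asymp R/\bar\kappa$, and we show that a digit costs order $\varepsilon^{-2}$ calls on average.

### 4.1 Reduction to Hyperbolic Planes

For $\mathbb H^m$, the function below uses the $\log\cosh$ lifting that appears in [6]. For $\mathcal P_m$, we use block Schur complements, a form of the horospherical coordinates in [5, Chapter II.10]. They let us combine $q$ planes without multiplying the Hessian of the noise by $q$.

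**Lemma 4.** *There is a smooth map $(z_1,\dots,z_q):\mathcal M\to(\mathbb H^2)^q$, with $z_j(o)=\mathbf i$, that has the following properties.*

*(a) It is 1-Lipschitz, and it is the identity on a totally geodesic copy of $(\mathbb H^2)^q$ through $o$.*

*(b) If each $\psi_j$ has gradient and Hessian of norm at most one at $z_j(x)$, then $\sum_j\psi_j\circ z_j$ has Hessian of norm at most $3$ at $x$.*

*(c) For each $R>0$ there is a smooth $\Phi$ such that, for all $\theta\in[0,1]^q$, the function*
$$F_\theta=\Phi+R\sum_jb_{\theta_j}\circ z_j$$
*is 1-strongly convex on $\mathcal M$ and $4(r+qR)$-smooth on $\mathcal X$. Its minimizer $x_\theta$ satisfies $\mathrm d(o,x_\theta)=\sqrt qR$ and $z_j(x_\theta)=\gamma_{\theta_j}(R)$.*

*Proof.* **Hyperbolic space.** Let $z$ be the projection onto a totally geodesic plane through $o$. This gives (a). In the hyperboloid model, let $\Pi$ be the Lorentz-orthogonal projection onto the span of the plane. Then $\Pi x=\varrho(x)z(x)$, where $\varrho=\cosh\mathrm d(\cdot,\mathbb H^2)$.

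Along a unit-speed geodesic we have $(\varrho z)''=\varrho z$. The tangential part of this equation is $D_tz'=-2(\varrho'/\varrho)z'$. Since $|\varrho'/\varrho|\le1$ and $\|z'\|\le1$, (b) follows.

Busemann functions in this model have the form $\log(-\langle x,\xi\rangle)$ with $\xi$ null. Thus $b_\theta\circ z+\log\varrho$ is a Busemann function of $\mathbb H^m$. Take $\Phi=\frac12\mathrm d^2(\cdot,o)+R\log\varrho$. The Hessian of $F_\theta$ is at least one, and it is at most $1+2r+R$ on $\mathcal X$. The gradient vanishes at $\gamma_\theta(R)$, which proves (c).

**Positive-definite matrices.** We may take $o=I$. Split the coordinates into $q$ blocks of size two, followed by a block of size one if $m$ is odd. Write $X=\Lambda\operatorname{diag}(S_1,S_2,\dots)\Lambda^\top$ with $\Lambda$ block unit lower triangular. Define
$$z_j(X)=\frac{S_j}{\sqrt{\det S_j}}\quad(j\le q),\qquad H(X)=-\sum_{\text{all blocks }j}j\log\det S_j.$$

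For a block lower-triangular $A$ we have $S_j(AXA^\top)=A_{jj}S_j(X)A_{jj}^\top$. These congruences act transitively on $\mathcal P_m$. They change each $z_j$ by an isometry and $H$ by a constant. It therefore suffices to bound derivatives at $I$.

Expanding the Schur complement gives
$$S_j(e^{tV})=\exp\Big(tV_{jj}+\frac{t^2}2D_j+O(t^3)\Big),\qquad D_j=\sum_{k>j}V_{jk}V_{jk}^\top-\sum_{k<j}V_{jk}V_{jk}^\top .$$
The velocity and covariant acceleration of $z_j(e^{tV})$ at $t=0$ are thus the traceless parts $V_{jj}^0$ and $D_j^0$.

Put $\operatorname{off}(V)=\sum_{j<k}\|V_{jk}\|_F^2$. In our metric, the traceless part of a symmetric $2\times2$ matrix has norm at most half the trace norm of the matrix. Hence
$$\sum_{j\le q}\|D_j^0\|\le\operatorname{off}(V),\qquad\sum_{j\le q}\|V_{jj}^0\|^2+\operatorname{off}(V)\le\|V\|^2 .$$
This proves (b) and the Lipschitz bound. The copy in (a) consists of the block-diagonal matrices whose blocks have determinant one.

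The same expansion gives
$$\nabla^2H(V,V)=-\sum_jj\operatorname{tr}D_j=\sum_{j<k}(k-j)\|V_{jk}\|_F^2\in[\operatorname{off}(V),\,q\operatorname{off}(V)].$$
The Hessian of $\sum_jb_{\theta_j}\circ z_j$ lies between $-\operatorname{off}(V)$ and $\|V\|^2$. So $H+\sum_jb_{\theta_j}\circ z_j$ is convex and $(q+1)$-smooth.

The gradient $W=\nabla H(I)$ is block diagonal with scalar blocks, and $\|W\|_{\rm op}\le2q$. Take
$$\Phi=\tfrac12\mathrm d^2(\cdot,e^{RW})+RH.$$
Then $F_\theta$ is 1-strongly convex. On $\mathcal X$ we have $\|\log X\|_{\rm op}\le3r$. By the first bound in (2), the Hessian of $F_\theta$ there is at most $1+3r+2qR+(q+1)R\le4(r+qR)$.

Finally, let $E$ be block diagonal with blocks $\dot\gamma_{\theta_j}(0)$, and a last entry zero if $m$ is odd. It commutes with $W$. Congruence by $e^{-RE/2}$ sends $e^{RE}$ to $I$ and $e^{RW}$ to $e^{R(W-E)}$. It preserves $H$, and it changes each $b_{\theta_j}\circ z_j$ by a constant. After this congruence, the gradient of $F_\theta$ at $e^{RE}$ becomes $-R(W-E)+RW-RE=0$. Thus $x_\theta=e^{RE}$, which proves (c). ∎

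### 4.2 Searching for a Boundary Point

Fix $0<\varepsilon\le1/2$. For $y\in\mathbb H^2$ and complex $\theta$ with $\operatorname{Im}\theta\le0$, put
$$a=a_y(\theta)=\frac{\operatorname{Im}y}{y-\theta},\qquad\text{so that }|a|\le1.$$
Let $P_{y,\theta}$ be the law of the following independent pair $(Z,\omega)$.

- $Z=\varepsilon\log|y-\theta|+U$, where $U$ has density $\cos^2(\pi u/2)$ on $[-1,1]$.
- $\omega$ lies on the unit circle. Its density with respect to the uniform law is $1-\varepsilon+\varepsilon\frac{1-|a/2|^2}{|\omega-a/2|^2}$.

Write $\mathrm{Hel}(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is subadditive over products. The square root of the density of $U$ has a square-integrable derivative on $\mathbb R$. The density of $\omega$ is at least $1/2$ and is $C\varepsilon$-Lipschitz in $a$. Therefore
$$\mathrm{Hel}(P_{y,\theta},P_{y,\theta'})\le C\varepsilon^2\Big(\log^2\frac{|y-\theta|}{|y-\theta'|}+|a_y(\theta)-a_y(\theta')|^2\Big). \tag{6}$$

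Locating $\theta$ from such samples resembles noisy binary search [10]. However, the logarithm in (6) is unbounded, so we cannot bound the information in every sample by $C\varepsilon^2$. We instead change the measure separately at each scale. The tool is a weak form of the Hellinger chain rule [12], which we prove for completeness.

**Lemma 5.** *Let $\mathbb P$ and $\mathbb Q$ be laws of $(Y_0,\dots,Y_M)$, given by transition kernels and a common law for $Y_0$. Let $h_t$ be the value of $\mathrm{Hel}$ between the two kernels for $Y_t$, given the past. If $\mathbb E_{\mathbb Q}[\sum_th_t]\le\alpha$ with $\alpha>0$, then $\mathbb P(A)\le\mathbb Q(A)+3\alpha^{1/3}$ for every event $A$.*

*Proof.* Stop the sequence just before the first $t$ with $h_1+\dots+h_t>\lambda$. This is possible because $h_t$ depends only on the past. For densities $u,u'$,
$$\mathrm{KL}\Big(u\,\Big\|\,\frac{u+u'}2\Big)\le\int\frac{(u-u')^2}{2(u+u')}\le\mathrm{Hel}(u,u').$$
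So both stopped laws have relative entropy at most $\lambda$ with respect to the stopped law built from the averaged kernels. By Pinsker's inequality, they are within total variation $\sqrt{2\lambda}$ of each other.

Apply this to the event that $A$ occurs or the sequence is stopped early. We get $\mathbb P(A)\le\mathbb Q(A)+\alpha/\lambda+\sqrt{2\lambda}$. Take $\lambda=\alpha^{2/3}$. ∎

**Lemma 6.** *There are universal constants $Q\in\mathbb N$ and $\varepsilon_0,c_0>0$ with the following property. Let $\theta$ be uniform on $[0,1)$. A randomized procedure adaptively chooses $y_1,\dots,y_M$, receives a fresh sample from each $P_{y_t,\theta}$, and outputs $\hat\theta\in\mathbb R$. If $\varepsilon\le\varepsilon_0$, $J\ge16$ is an integer, and $M\le c_0J/\varepsilon^2$, then*
$$\mathbb P\big(|\hat\theta-\theta|\le Q^{-J}\big)\le1/10.$$

*Proof.* For an interval $I=[s,s+\ell)$, define a reference parameter and a weight by
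$$\theta_I=s-\mathbf i\ell,\qquad v_I(u)=\big(1+\operatorname{dist}(u,I)/\ell\big)^{-2}.$$

We first show that
$$\frac1\ell\int_I\mathrm{Hel}(P_{y,\theta},P_{y,\theta_I})\,d\theta\le C_1\varepsilon^2\,v_I(\operatorname{Re}y). \tag{7}$$
Let $D=|y-\theta_I|$. Then $D\ge\max\{\ell,\operatorname{dist}(\operatorname{Re}y,I)\}$, so $\ell^2/D^2\le4v_I(\operatorname{Re}y)$. For $\theta\in I$,
$$|a_y(\theta)-a_y(\theta_I)|=|a_y(\theta)|\,|\theta-\theta_I|/D\le2\ell/D.$$
If $D\ge4\ell$, the logarithm in (6) is at most $C\ell/D$ in absolute value. If $D<4\ell$, its argument lies between $|\operatorname{Re}y-\theta|/(4\ell)$ and $3$, so its mean square over $I$ is at most a universal constant. Both cases give (7).

Next, split $I$ into $Q$ equal subintervals $I'$. Then
$$v_{I'}\le v_I,\qquad\sum_{I'}v_{I'}\le20\,v_I. \tag{8}$$
The first inequality is immediate. The sum is always at most $1+2\sum_{k\ge1}k^{-2}<5$, which suffices when $\operatorname{dist}(u,I)\le\ell$. Otherwise the sum is at most $\ell^2/\operatorname{dist}^2(u,I)\le4v_I(u)$.

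We now measure the progress of the procedure. Let $N=\lfloor\delta/\varepsilon^2\rfloor$ for a small universal $\delta\le1/4$, and let $\varepsilon_0=\sqrt\delta$, so that $N\ge1$. Put $u_t=\operatorname{Re}y_t$ for $t\le M$. Append $4N$ rounds with $u_t=\hat\theta$ and no observation, and put $M'=M+4N$. Let $I_k$ be the $Q$-adic interval of length $Q^{-k}$ that contains $\theta$. Define
$$V_k(t)=\sum_{t'\le t}v_{I_k}(u_{t'}),\qquad\tau_k=\min\{t\le M':V_k(t)\ge N\},\qquad\sigma_k=\min\{\tau_k+N,M'\},$$
with $\min\emptyset=\infty$. By (8), $\tau_0\le\tau_1\le\cdots$. Since each weight is at most one, $V_k(\sigma_k)\le3N$.

Call level $k$ *fast* if $V_{k+1}(\sigma_k)\ge N$. To bound the probability of this, condition on $I_k$ and on the random seed. Whether $t\le\sigma_k$ is then determined by the observations before round $t$. Let $\mathbb P$ be the joint law of $\theta$ and the observations up to round $\sigma_k$. Let $\mathbb Q$ be the same law with the samples drawn from $P_{y_t,\theta_{I_k}}$ instead.

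Under $\mathbb Q$, $\theta$ is uniform on $I_k$ and independent of the observations. By (8) and Markov's inequality, level $k$ is fast with $\mathbb Q$-probability at most $60/Q$. By (7), $\mathbb E_{\mathbb Q}[\sum_th_t]\le3C_1\delta$. Lemma 5, with $Y_0=\theta$, gives
$$\mathbb P(\text{level }k\text{ is fast})\le60/Q+3(3C_1\delta)^{1/3}\le1/20$$
for $Q=2400$ and small enough $\delta$. By Markov's inequality, with probability at least $9/10$ more than half of the levels $0,\dots,J-1$ are not fast.

Suppose this happens and also $|\hat\theta-\theta|\le Q^{-J}$. Each appended round adds at least $1/4$ to $V_J$, so $\tau_J\le M'$. For a level that is not fast we have $\sigma_k<\tau_{k+1}\le M'$, and hence $\tau_{k+1}>\tau_k+N$. It follows that $M+4N>NJ/2$, so $M>NJ/4\ge\delta J/(8\varepsilon^2)$. This is impossible with $c_0=\delta/8$. ∎

### 4.3 The Hard Finite Sum

*Proof of Theorem 3.* The upper bound follows from Theorem 1, since $m\le3q$ for $\mathcal P_m$.

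By Lemma 4, $h=\frac13\sum_jb_0\circ z_j$ is 1-smooth and $\|\nabla h(o)\|\ge\sqrt q/3$. Lemma 3 gives
$$\mathcal E_T\ge c\min\{r^2,\ q,\ q\bar\kappa^2/T\}. \tag{9}$$
The proof of that lemma allows a call to reveal a whole component.

Put
$$R=\min\Big\{\frac r{2\sqrt q},\ \frac{c_1\bar\kappa^2}T\Big\},\qquad R_0=32\log Q,$$
where $c_1\le1$ is a small universal constant. If $R<R_0$, then $r^2/q$ or $\bar\kappa^2/T$ is bounded by a universal constant, and (9) proves the theorem. If $R\ge R_0$, then $\bar\kappa^2/T\ge1$, and it suffices to prove $\mathcal E_T\ge cqR^2$. We do this in four steps.

**Step 1: a random function on the plane.** Let $\mathcal Y$ be a maximal $\frac1{10}$-separated subset of $\mathbb H^2$. Normalizing identical radial bumps gives a smooth partition of unity $(\chi_y)_{y\in\mathcal Y}$ with $\chi_y$ supported in $B(y,1/5)$. Its first and second derivatives are uniformly bounded. Each point lies in at most $N_0$ supports, for a universal $N_0$, and at most $Ce^{2r}$ supports meet $B(\mathbf i,2r)$.

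Put $w_y(z)=(z-y)/\operatorname{Im}y$. On $B(y,1/5)$ we have $|w_y|\le e^{1/5}-1<1/4$. By homogeneity, the first two covariant derivatives of $w_y$ are uniformly bounded there. Summing a convergent series, we obtain a universal $C_0$ such that
$$\sum_y\chi_y\operatorname{Re}\sum_{k\ge0}\alpha_{yk}(2w_y)^k\quad\text{has gradient and Hessian of norm at most }C_0\sup|\alpha_{yk}|. \tag{10}$$
At a given point, the supremum need only include those $y$ whose support contains it.

Set $\varepsilon=48C_0R/\bar\kappa$, which is at most $\varepsilon_0$ by the assumption on $\bar\kappa$. Given $\theta\in[0,1)$, draw independent pairs $(Z_y,\omega_y)\sim P_{y,\theta}$ and define
$$\Psi(z)=\sum_y\chi_y(z)\big(Z_y+\log|1+2\omega_yw_y(z)|\big).$$
For $|w|\le1/4$, the function $\omega\mapsto\log|1+2\omega w|$ is harmonic near the closed unit disc and vanishes at $0$. The Poisson formula therefore gives
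$$\mathbb E\log|1+2\omega_yw|=\varepsilon\log|1+a_y(\theta)w|.$$
Since $z-\theta=(y-\theta)(1+a_y(\theta)w_y(z))$, we can write
$$\Psi(z)=\varepsilon\log|z-\theta|+\Delta(z).$$
Here $\Delta$ has the form (10), with $\alpha_{y0}=U_y$ and $\alpha_{yk}=(-1)^{k+1}(\omega_y^k-\mathbb E\,\omega_y^k)/k$ for $k\ge1$. These coefficients have mean zero and modulus at most $2/\max\{k,1\}$.

**Step 2: the components.** Draw $\theta_1,\dots,\theta_q$ independently and uniformly from $[0,1)$. Given these, draw independent copies $\Psi_{ij}$ with parameter $\theta_j$, for $i\le n$ and $j\le q$. With $\Phi$ from Lemma 4, define
$$f_i=\frac{2\mu L_i}{\bar L}\Big[\Phi+R\sum_j\Big(\frac2\varepsilon\Psi_{ij}-\log\operatorname{Im}\Big)\circ z_j\Big]=\frac{L_i}{\bar L}\Big[2\mu F_\theta+\frac{\bar L}{12C_0}\sum_j\Delta_{ij}\circ z_j\Big]. \tag{11}$$
Since $qR\le\sqrt q\,r/2$, the term $2\mu F_\theta$ has Hessian of norm at most $12\mu\sqrt q\,r\le\bar L/2$ on $\mathcal X$. By (10) and Lemma 4(b), the last term in the bracket also has Hessian of norm at most $\bar L/2$. Thus every $f_i$ is $L_i$-smooth on $\mathcal X$.

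**Step 3: the average.** By Lemma 4(a), $z_j(\mathcal X)\subseteq B(\mathbf i,2r)$. Conditionally on $\theta$, Hoeffding's inequality for the real and imaginary parts gives
$$\mathbb P\Big(\Big|\sum_ip_i\alpha_{ijyk}\Big|>\frac1{\bar\kappa}\Big)\le4\exp\Big(-\frac{n_*\max\{k,1\}^2}{16\bar\kappa^2}\Big).$$
Sum over $j$, over $k$, and over those $y$ whose support meets $B(\mathbf i,2r)$. By the assumption on $n_*$, the total is at most $Cq\,e^{2r}e^{-n_*/(16\bar\kappa^2)}\le1/10$.

Outside this event, (10) and Lemma 4 show that $f-2\mu F_\theta$ has Hessian of norm at most $\mu/4$ and gradient of norm at most $\mu\sqrt q$ on $\mathcal X$. Hence $f$ is $\mu$-strongly convex, and (4) gives
$$\mathrm d(x^*,x_\theta)\le\sqrt q. \tag{12}$$
Also $\mathrm d(o,x^*)\le\sqrt q(R+1)\le r$. So with probability at least $9/10$, the instance is admissible and satisfies (12).

**Step 4: what the algorithm learns.** Fix $j$, and regard the variables of all other blocks as part of the random seed. By the first expression in (11), the restriction of $f_i$ to a neighborhood of $x$ is determined by the seed and at most $N_0$ pairs $(Z_{ijy},\omega_{ijy})$. A pair that has not been revealed before is a fresh sample from $P_{y,\theta_j}$. The algorithm can thus be simulated by a procedure as in Lemma 6 with $M=N_0T$, even if it receives all derivatives.

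Let $\hat\theta\in[0,1]$ minimize $\mathrm d(z_j(\hat x),\gamma_{\hat\theta}(R))$. Call block $j$ *found* if $\mathrm d(z_j(\hat x),\gamma_{\theta_j}(R))\le R/4$. In that case $\mathrm d(\gamma_{\hat\theta}(R),\gamma_{\theta_j}(R))\le R/2$, and (1) gives
$$|\hat\theta-\theta_j|\le\frac{2\sinh(R/4)}{\sinh R}\le e^{-R/2}\le Q^{-J},\qquad J=\Big\lfloor\frac R{2\log Q}\Big\rfloor\ge16.$$
We have $J/\varepsilon^2\ge c\bar\kappa^2/R$ and $T\le c_1\bar\kappa^2/R$. So $M\le c_0J/\varepsilon^2$ when $c_1$ is small enough. By Lemma 6, each block is found with probability at most $1/10$.

By Markov's inequality and Step 3, with probability at least $7/10$ the instance is admissible, (12) holds, and at least half of the blocks are not found. Lemma 4(a) then gives
$$\mathrm d(\hat x,x^*)\ge\sqrt{q/2}\,\frac R4-\sqrt q\ge\frac{\sqrt q\,R}{10}.$$
Hence some admissible instance has expected squared error at least $cqR^2$. ∎

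**Corollary 1.** *Let $\mathcal M$, $\bar\kappa$ and $n_*$ be as in Theorem 3, and let $q\bar\kappa^2/n_*\le\epsilon\le cr^2$. The least $T$ with $\mathcal E_T\le\epsilon$ satisfies*
$$T\asymp\bar\kappa^2\Big(\frac q\epsilon+\sqrt{\frac q\epsilon}\Big).$$

To see this, solve for $T$ in Theorems 1 and 3. The displayed quantity is at most $2n_*$, so a small constant multiple of it is below the limit $n_*/640$ in Theorem 3.

The corollary holds for every fixed list $L_1,\dots,L_n$ that meets the assumptions. In this range, sampling in proportion to $L_i$ is therefore optimal up to a constant factor, and storing past gradients cannot improve the worst-case rate.

## 5 Conclusion

We determined the minimax error before the first pass for large strongly convex finite sums on hyperbolic space and on unit-determinant positive-definite matrices, when $\bar\kappa\gtrsim\sqrt q\,r$. Once it drops below $r^2$, the error falls as $q\bar\kappa^4/T^2$ until $T\asymp\bar\kappa^2$, and as $q\bar\kappa^2/T$ afterwards. On a general Hadamard manifold with curvature bounded below, the later phase is governed by $\rho$, which is finite exactly when the domain has no non-constant affine function.

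The lower bounds use non-convex components and a component oracle, so they do not apply to a full-gradient oracle. We do not know whether the conditions $\bar\kappa\gtrsim\sqrt q\,r$ and $n_*\gtrsim(r+\log q)\bar\kappa^2$ in Theorem 3 can be weakened. It would also be useful to identify the constant of the early phase on a general manifold.
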